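# Non-interactive Locally Private Convex Optimization in High Dimension: Its Minimax Rate up to Universal Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-interactive local differential privacy (LDP) allows an untrusted curator to learn from one randomized message per user. How many users it takes to minimize a convex Lipschitz risk in this model has remained open. For excess risk $\alpha$ in $d$ dimensions, the best upper bound is about $2^d\alpha^{-(d+1)}$, and the best exponential lower bound is $\exp(c\min\{d^{0.16},\alpha^{-0.19}\})$. We show that, for all $d\ge4$, $\epsilon\le1$ and $\alpha$ below a universal constant, the answer is
$$
\frac1{\epsilon^2}\left(\frac{\Theta(1)}{\alpha\,\min\{d,\log(1/\alpha)\}}\right)^{d-1},
$$
where $\Theta(1)$ is bounded above and below by universal constants. This determines the minimax excess risk up to a constant factor, jointly in the dimension, the number of users and the privacy level. One bit per user attains it. We also show that, in high dimension, $\alpha^{-(1-o(1))d}$ users are necessary in every norm.

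## 1 INTRODUCTION

Many statistical models are fitted to records that their owners do not wish to disclose. Under local differential privacy (LDP) (Kasiviswanathan et al., 2011; Duchi et al., 2013), each record is randomized before it leaves its owner. The simplest such protocols are non-interactive: all users answer at once, and the curator then works alone.

A basic task for the curator is to minimize the expectation of a convex 1-Lipschitz loss over the unit ball of $\mathbb R^d$. With interaction, $O(d/(\epsilon^2\alpha^2))$ users suffice for excess risk $\alpha$ (Duchi et al., 2013). Smith et al. (2017) asked what is possible without interaction and gave a protocol with $\tilde O(2^d\alpha^{-(d+1)}\epsilon^{-2})$ users. Dagan and Feldman (2020) ruled out a polynomial dependence on both $d$ and $1/\alpha$.

To our knowledge, these are still the best bounds for the general problem. They leave three questions open:

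(i) At a fixed accuracy, is the cost exponential in $d$? The bound of Dagan and Feldman stops growing once $d$ exceeds a power of $1/\alpha$.

(ii) If so, is the base of the exponential of order $1/\alpha$, as for grid search?

(iii) Can a different geometry remove the cost?

We answer all three. Put $N=\max\{1,n\epsilon^2\}$, where $n$ is the number of users. Our main result, Theorem 5, states that the minimax excess risk is within universal constant factors of
$$
r_d(N)=\frac{N^{-1/(d-1)}}{\min\left\{d,\ 1+\frac{\log N}{d-1}\right\}}.\tag{1}
$$
In the high-dimensional regime $d\ge\log(1/\alpha)$, the cost is therefore exponential in $d$, and the base is of order $1/(\alpha\log(1/\alpha))$. Table 1 compares the bounds.

**Table 1.** Number of users needed without interaction, for constant $\epsilon$. Here $L=\min\{d,\log(1/\alpha)\}$, and $c,C$ are universal.

| Source | Lower bound | Upper bound |
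|---|---|---|
| Smith et al. (2017) | | $\tilde O(2^d\alpha^{-(d+1)})$ |
| Dagan and Feldman (2020) | $\exp(c\min\{d^{0.16},\alpha^{-0.19}\})$ | |
| Theorem 5 | $(c/(\alpha L))^{d-1}$ | $(C/(\alpha L))^{d-1}$ |
| Corollary 2 (any norm, $d\ge\log\frac1\alpha$) | $(c/(\alpha L^3))^{d}$ | $(C/\alpha)^d$ |

The factor $L$ has a geometric explanation. A convex function can bend sharply in $k$ independent directions on only about an $\alpha^k$ fraction of the ball. Resolving such a bend requires frequencies of size $k/\alpha$, and there are roughly $(k/(\alpha d))^d$ distinguishable frequencies of that size. The product of these two quantities is largest at $k\approx d/L$. Our two main contributions make this precise. For the upper bound, we smooth each loss along a locally chosen subspace that the user never has to transmit. For the lower bound, we build bends in $k$ directions from two cosets of a binary code.

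Several earlier works are close to ours. Zheng et al. (2017) and Wang et al. (2020) give better protocols for smooth or generalized linear losses. Edmonds et al. (2020) characterize non-interactive query release and agnostic classification by an approximate factorization norm. Our protocol is a factorization mechanism in their sense, and our task is to bound that norm for convex functions. Gopalan et al. (2024) use a multiscale construction to represent convex functions of one variable linearly. Our lower bound follows Dagan and Feldman (2020) in randomly translating a pair of distributions with matching Fourier coefficients, but the pair is different. Other tools are credited where they are used.

Section 2 gives the definitions and the results we cite. Section 3 presents the protocol, and Section 4 proves its optimality. Section 5 treats general norms, and Section 6 concludes. The lemmas are proved in Appendix B.

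## 2 PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $B(x,s)$ for a closed ball, $B=B(0,1)$, and $\omega_d=\operatorname{vol}(B)$. The support function of a set $G$ is $h_G(y)=\sup_{v\in G}\langle v,y\rangle$. A standard Gaussian vector is denoted by $\Gamma$. The symbols $c,C,\alpha_0$ stand for positive universal constants whose values may change. Throughout, $d\ge4$, $0<\alpha\le\alpha_0$, and
$$
\ell=\log(1/\alpha),\qquad L=\min\{d,\ell\}.
$$

### 2.1 Local Differential Privacy

**Definition 1.** A channel $Q$ is $\epsilon$-LDP if $Q(S\mid f)\le e^\epsilon Q(S\mid f')$ for all inputs $f,f'$ and all measurable $S$. In a non-interactive protocol, the channels $Q_1,\dots,Q_n$ are chosen using only public randomness. User $i$ sends one draw from $Q_i(\cdot\mid f_i)$, and the curator computes an output from the messages and the public randomness.

We use the bit flip of Ding et al. (2018) in the form given by Ono et al. (2022). With $C_\epsilon=(e^\epsilon+1)/(e^\epsilon-1)$, it maps $s\in[-1,1]$ to $Z\in\{\pm1\}$ with $\mathbb EZ=s/C_\epsilon$. Both output probabilities lie between $1/(e^\epsilon+1)$ and $e^\epsilon/(e^\epsilon+1)$, so it is $\epsilon$-LDP. For $\epsilon\le1$ we have $C_\epsilon\le3/\epsilon$.

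### 2.2 Convex Risk Minimization

We identify a record with its loss function. Let $\mathcal F$ be the set of convex 1-Lipschitz functions $f:\mathbb R^d\to\mathbb R$ with $f(0)=0$. Additive constants do not affect the problem, and we subtract them without comment. A convex 1-Lipschitz loss on a convex set extends to $\mathbb R^d$ with the same properties.

The users hold independent $f_1,\dots,f_n\sim P$, and the risk is $F(\theta)=\mathbb E_Pf(\theta)$. For a closed convex $\Theta\subset B$, the excess risk of an output $\hat\theta\in\Theta$ is $\mathbb EF(\hat\theta)-\min_\Theta F$.

Let $\mathcal R(n,\epsilon,d)$ be the infimum, over non-interactive $\epsilon$-LDP protocols, of the worst excess risk over $P$ when $\Theta=B$. Let $n^*(\alpha,\epsilon,d)$ be the least $n$ with $\mathcal R(n,\epsilon,d)\le\alpha$.

### 2.3 Factorization and Convex Geometry

For $M:\mathcal F\times B\to\mathbb R$, let $\gamma_2(M)$ be the infimum of $\sup_f\|u(f)\|\cdot\sup_\theta\|\phi(\theta)\|$ over representations $M(f,\theta)=\langle u(f),\phi(\theta)\rangle$ in a real Hilbert space. Taking direct sums shows that $\gamma_2$ is subadditive. It also gives the following rule. If $B$ is partitioned into finitely many cells, and $M=\langle u_x(f),\phi_x(\theta)\rangle$ with $\|\phi_x\|\le1$ on cell $x$, then
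$$
\gamma_2(M)^2\le\sup_f\sum_x\|u_x(f)\|^2.\tag{2}
$$

We use two classical facts. The first is $\operatorname{vol}(K-K)\le4^d\operatorname{vol}(K)$ for convex bodies $K$ (Rogers and Shephard, 1957). The second is the $\ell$-position estimate.

**Theorem 1** (Figiel and Tomczak-Jaegermann, 1979; Pisier, 1989, Theorems 2.5 and 3.11). *Let $K$ be a symmetric convex body with $\rho B\subset K\subset2B$ and $\rho\le1/2$. There is a positive definite matrix $S$ such that $K'=S^{-1}K$ satisfies*
$$
\mathbb E\|\Gamma\|_{K'}=\sqrt d,\qquad \mathbb Eh_{K'}(\Gamma)\le C\sqrt d\,\log(1/\rho).
$$

Finally, let $p$ be the probability density on $\mathbb R$ proportional to $(\sin(x/6)/x)^6$. It is symmetric and has a finite fourth moment. Its characteristic function vanishes outside $(-1,1)$.

## 3 PROPOSED PROTOCOL

We first represent every convex loss, approximately, by a short vector. Each user then reports one bit about this vector.

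### 3.1 Linear Representation of Convex Losses

Set $\rho=\alpha^{1/3}$ and $t=\alpha L$. For small $\alpha_0$ we have $t\le\rho^2/2$. Given $f\in\mathcal F$ and $x\in\mathbb R^d$, fix a subgradient $v_x$, and let $T_x(y)=f(x)+\langle v_x,y-x\rangle$. We measure the local shape of $f$ by
$$
e_x(s)=\max_{y\in B(x,s)}(f-T_x)(y)\le2s
$$
and by
$$
G_x=\{v\in B:\ f(y)\ge f(x)+\langle v,y-x\rangle-\rho^2\ \text{ for all }y\},\qquad
\Lambda_x=\frac{\operatorname{vol}(G_x+\rho B)}{\operatorname{vol}(\rho B)}\ge1.
$$
The set $G_x$ is compact and convex. Since $f$ is 1-Lipschitz and $2t\le\rho^2$, it contains $\partial f(y)$ for every $y\in B(x,t)$.

Both $e_x$ and $\Lambda_x$ are small on average.

**Lemma 1.** *Let $0<s\le1$, and let $\mathcal N\subset B$ have pairwise distances at least $s$.*

*(a) For $s'\ge s$, $\ \sum_{x\in\mathcal N}e_x(s')^2\le32^d(s')^3s^{-d}$.*

*(b) If $s\le\rho$, then $\sum_{x\in\mathcal N}\Lambda_x\le(21/s)^d$.*

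A small $\Lambda_x$ forces the local gradients to lie near a low-dimensional affine subspace, in the sense of Gaussian width.

**Lemma 2.** *For every integer $1\le k\le d$, there is a $k$-dimensional subspace $E$ such that the orthogonal projection $\Pi$ onto $E^\perp$ satisfies*
$$
\mathbb Eh_{G_x}(\Pi\Gamma)\le C\sqrt d\,\rho\log(1/\rho)\,(8^d\Lambda_x)^{1/k}.
$$

Smoothing separately along $E$ and $E^\perp$ gives the main local estimate. Its feature map does not depend on $E$.

**Lemma 3.** *There is a universal $c_0\in(0,1/2]$ with the following property. For each $r\in[c_0t/2,c_0t]$, there is a map $\phi$ from $\mathbb R^d$ to the unit ball of a Hilbert space such that every $f\in\mathcal F$ and $x\in B$ admit a vector $u_x(f)$ with*
$$
\sup_{\theta\in B(x,r)}\big|f(\theta)-T_x(\theta)-\langle u_x(f),\phi(\theta)\rangle\big|\le\alpha,\qquad
\|u_x(f)\|^2\le C^de_x(t)^2\Lambda_x^{L/(2\ell)}.
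$$

We now assemble the local pieces. Let $r_j=2^{-j}$, and choose $J$ with $r_J\in[c_0t/2,c_0t]$. Let $\mathcal N_0=\{0\}$, and for $j\ge1$ let $\mathcal N_j$ be a maximal $r_j$-separated subset of $B$. Give each point of $\mathcal N_j$ a nearest point of $\mathcal N_{j-1}$ as its parent. By comparing volumes, a point has at most $5^d$ children.

For $\theta\in B$, let $x_J$ be a nearest point of $\mathcal N_J$, and let $x_{J-1},\dots,x_0$ be its ancestors. Then $|\theta-x_j|\le2r_j$. Define
$$
M(f,\theta)=T_0(\theta)+\sum_{j=1}^J(T_{x_j}-T_{x_{j-1}})(\theta)+\langle u_{x_J}(f),\phi(\theta)\rangle.\tag{3}
$$
Lemma 3 gives $|M(f,\theta)-f(\theta)|\le\alpha$. We bound $\gamma_2$ for each term of (3).

The first term is $\langle v_0,\theta\rangle$, so its norm is at most $1$.

For level $j$, take $x\in\mathcal N_j$ with parent $x'$, and put $\Delta=T_x-T_{x'}$. On $B(x,2r_j)$,
$$
|\Delta|\le\max\{e_x(2r_j),e_{x'}(4r_j)\},\qquad
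\Delta(\theta)=\Big\langle\big(\Delta(x),2r_j\nabla\Delta\big),\Big(1,\frac{\theta-x}{2r_j}\Big)\Big\rangle.
$$
The first vector has norm at most $\sup_{B(x,2r_j)}|\Delta|$, and the second has norm at most $\sqrt2$. By (2) and Lemma 1(a), level $j$ has $\gamma_2^2\le C^dr_j^{3-d}$.

For the last term we distinguish two cases. If $\Lambda_x\le\alpha^{-2}$, then $\Lambda_x^{L/(2\ell)}\le e^L\le e^d$. Otherwise, $\Lambda_x^{L/(2\ell)}\le\Lambda_x^{1/2}\le\alpha\Lambda_x$. Lemmas 1 and 3 and the inequality $\alpha\le t$ then give
$$
\sum_{x\in\mathcal N_J}\|u_x(f)\|^2\le C^d\Big(e^d\sum_xe_x(t)^2+4t^2\alpha\sum_x\Lambda_x\Big)\le C^dt^{3-d}.
$$
Since $d\ge4$, the sum $\sum_jr_j^{(3-d)/2}$ is at most $4r_J^{(3-d)/2}$. Hence $\gamma_2(M)^2\le C^dt^{3-d}$.

Finally, round $\theta$ to a finite $\alpha$-net of $B$, and round $f$ to a finite $\alpha$-net of $\mathcal F$ in the uniform norm on $B$. The latter net exists by the Arzelà–Ascoli theorem. Rounding adds at most $2\alpha$ to the error, and it makes both factors measurable with finitely many values. We have proved the following.

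**Theorem 2.** *There are an integer $D$, a number $\gamma>0$ with $\gamma^2\le C^d(\alpha L)^{3-d}$, and measurable maps $u:\mathcal F\to\mathbb R^D$ and $\phi:B\to\mathbb R^D$ such that, for all $f$ and $\theta$,*
$$
|u(f)|\le\gamma,\qquad|\phi(\theta)|\le1,\qquad|f(\theta)-\langle u(f),\phi(\theta)\rangle|\le3\alpha.
$$

### 3.2 Submission and Optimization

The randomizer is a Gaussian version of the one of Duchi et al. (2013). Public randomness reduces it to one bit, as in Bassily and Smith (2015). Put
$$
b_\epsilon=\sqrt{\pi/2}\,C_\epsilon\gamma,\qquad\sigma=2b_\epsilon/\sqrt n,\qquad\lambda=\sigma/\sqrt d.
$$
The protocol has three steps.

1. Independent standard Gaussian vectors $\Gamma_1,\dots,\Gamma_n\in\mathbb R^D$ are made public.
2. User $i$ applies the bit flip to $\gamma^{-1}|u(f_i)|\operatorname{sign}\langle\Gamma_i,u(f_i)\rangle$ and submits the result $Z_i$.
3. The curator forms $\hat F(\theta)=\frac{b_\epsilon}n\sum_iZ_i\langle\Gamma_i,\phi(\theta)\rangle$ and draws $\hat\theta\in\Theta$ with density proportional to $e^{-\hat F/\lambda}$.

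Densities on $\Theta$ refer to Lebesgue measure on its affine hull. Privacy follows from that of the bit flip, for every value of the public randomness.

Since $\mathbb E[\Gamma\operatorname{sign}\langle\Gamma,u\rangle]=\sqrt{2/\pi}\,u/|u|$, we have $\mathbb E\hat F(\theta)=\langle\mathbb Eu(f),\phi(\theta)\rangle$. Thus $|\mathbb E\hat F-F|\le3\alpha$. Let $W=\hat F-\mathbb E\hat F$. By symmetrization, for every $\theta$ and every real $s$,
$$
\mathbb Ee^{sW(\theta)}\le\Big(\mathbb E\cosh\frac{2sb_\epsilon\langle\Gamma,\phi(\theta)\rangle}{n}\Big)^n\le e^{s^2\sigma^2/2}.\tag{4}
$$
Because the curator samples $\hat\theta$, this pointwise bound suffices.

**Lemma 4.** *The excess risk of $\hat\theta$ is at most $12\alpha+3\sigma\sqrt d$.*

For $\epsilon\le1$, we have $\sigma\sqrt d\le\alpha$ once $n\epsilon^2\ge18\pi d\gamma^2/\alpha^2$. By Theorem 2, the right side is at most
$$
18\pi dL^2C^d(\alpha L)^{1-d}\le(C/(\alpha L))^{d-1}.
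$$
Running the protocol with $\alpha/15$ in place of $\alpha$ yields the upper bound.

**Theorem 3.** *Let $\epsilon\le1$ and $n\ge\epsilon^{-2}(C/(\alpha L))^{d-1}$. There is a non-interactive $\epsilon$-LDP protocol with one-bit messages whose excess risk is at most $\alpha$ for every $P$ and every closed convex $\Theta\subset B$.*

## 4 LOWER BOUND

Fix an integer $1\le k\le d/2$ and a scale $0<a\le a_0$, where $a_0$ is a small universal constant. Put $m=d-k$ and write $\theta=(\theta_1,\theta_2)\in\mathbb R^k\times\mathbb R^m$.

In our instances, some users determine a location $\zeta$ near which the minimizer lies. Other users determine the best point near $\zeta$, but they must speak without knowing $\zeta$.

### 4.1 Hard Instances

Let $\delta=1/20$, $\eta=\delta/11$ and $A=1/\eta$. We need two sets of sign vectors that are far apart but have the same low-order moments. This is the usual construction of secret sharing from linear codes; see Bogdanov et al. (2016) for its connection with approximation. For $I\subset\{1,\dots,k\}$ and a sign vector $v$, write $v^I=\prod_{j\in I}v_j$.

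**Lemma 5.** *There are a subgroup $\mathcal C_0$ of $\{\pm1\}^k$ and a coset $\mathcal C_1$ of it such that*

*(a) each element of $\mathcal C_1$ has at least $\delta k$ negative entries;*

*(b) if $|I|<\delta k$, then $v^I$ has the same mean over $\mathcal C_0$ and over $\mathcal C_1$.*

Let $\operatorname{sq}(x)=\operatorname{sign}(\sin2x)$. Fix a compactly supported $C^2$ function $\chi:\mathbb R\to[-1,1]$ with $\int|\chi-\operatorname{sq}|\,p\le\eta$. Let $q$ satisfy $q''=|\chi''|$ and $q(0)=q'(0)=0$. Then $q+\chi$ and $q-\chi$ are convex and $A_1$-Lipschitz for a universal $A_1$. Hence, for $b\in\{\pm1\}^k$,
$$
g_b(x)=\sum_{j=1}^kq(x_j)+\max_{v'\in\mathcal C_0}\sum_{j=1}^kb_jv'_j\chi(x_j)
$$
is convex and $A_1\sqrt k$-Lipschitz.

A record is a triple $(V,y,b)\in\mathbb R^{k\times m}\times[-A,A)^k\times\{\pm1\}^k$. Its loss is
$$
f_{V,y,b}(\theta)=\mathbf 1[\|V\|_{\rm op}\le A]\ \frac{a}{2AA_1k}\ g_b\!\left(\frac{y-\sqrt k(\theta_1-V\theta_2)}a\right),\tag{5}
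$$
which is convex and 1-Lipschitz.

Let $\nu$ be the law under which $V$ has independent $\mathcal N(0,1/d)$ entries, $y$ and $b$ are uniform, and the three are independent. Draw the location $\zeta=(\zeta_1,\zeta_2)$ uniformly from
$$
\Big[-\tfrac1{4\sqrt k},\tfrac1{4\sqrt k}\Big]^k\times\Big[-\tfrac1{4\sqrt m},\tfrac1{4\sqrt m}\Big]^m.
$$
For $s\in\{0,1\}$, define $P_{\zeta,s}$ as follows. Independently draw $V$ as above, $U\sim p^{\otimes k}$, and $v$ uniformly from $\mathcal C_s$. Then set
$$
y=aU+\sqrt k(\zeta_1-V\zeta_2)\pmod{2A},\qquad b_j=v_j\operatorname{sq}(U_j).\tag{6}
$$
Both laws are absolutely continuous with respect to $\nu$. Through (5), we also regard them and $\nu$ as laws on $\mathcal F$.

After one more loss is mixed in, the two laws require different outputs.

**Lemma 6.** *For each $\zeta$, there are $f_\zeta\in\mathcal F$ and a measurable partition $B=\Omega_0\cup\Omega_1$ with the following property. For $s=0,1$, every point of $\Omega_s$ has excess risk at least $ca$ under*
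$$
\bar P_{\zeta,s}=\tfrac18P_{\zeta,s}+\tfrac18\nu+\tfrac34\delta_{f_\zeta}.
$$

Here $\delta_{f_\zeta}$ is the point mass at $f_\zeta$. On the other hand, a test chosen without knowledge of $\zeta$ barely separates the laws. For a function $\psi$ of the record, write $\Delta_\zeta(\psi)=\mathbb E_{P_{\zeta,0}}\psi-\mathbb E_{P_{\zeta,1}}\psi$.

**Lemma 7.** *Every bounded measurable $\psi$ satisfies*
$$
\mathbb E_\zeta\,\Delta_\zeta(\psi)^2\le(Cad/k)^m\operatorname{Var}_\nu(\psi).
$$

### 4.2 Minimax Rate

We apply an averaged chi-squared argument, as in Duchi et al. (2013) and Acharya et al. (2020). Fix a user and the public randomness. Let $\psi_z$ be the density of message $z$ with respect to a dominating measure, viewed as a function of the user's input.

The message densities under $\bar P_{\zeta,0}$ and $\bar P_{\zeta,1}$ differ by $\Delta_\zeta(\psi_z)/8$, and each is at least $\mathbb E_\nu\psi_z/8$. Their Kullback–Leibler divergence is therefore at most
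$$
\frac18\int\frac{\Delta_\zeta(\psi_z)^2}{\mathbb E_\nu\psi_z}\,dz,\tag{7}
$$
where $0/0=0$. This bound does not involve $f_\zeta$.

Suppose that every channel of the protocol satisfies
$$
\int\frac{\operatorname{Var}_\nu(\psi_z)}{\mathbb E_\nu\psi_z}\,dz\le\kappa.
$$
An $\epsilon$-LDP channel does so with $\kappa=(e^\epsilon-1)^2$, because $|\psi_z-\mathbb E_\nu\psi_z|\le(e^\epsilon-1)\mathbb E_\nu\psi_z$. A channel with at most $\kappa$ outputs also does so, because its output probabilities satisfy $\psi_z^2\le\psi_z$.

Let $N\ge\max\{1,n\kappa\}$, and take $a=c(k/d)N^{-1/m}$ with $c$ small. Sum (7) over the users, and average over the public randomness and $\zeta$. By Lemma 7, the result is at most $1/8$. Hence, for some $\zeta$, the two transcripts have divergence at most $1/8$ and total variation distance at most $1/4$. It follows that
$$
\Pr_{\bar P_{\zeta,0}}(\hat\theta\in\Omega_0)+\Pr_{\bar P_{\zeta,1}}(\hat\theta\in\Omega_1)\ge3/4.
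$$
By Lemma 6, one of the two excess risks is at least $c(k/d)N^{-1/(d-k)}$.

It remains to choose $k$. Put $\tau=\log N/(d-1)$ and $k=\max\{1,\lfloor d/(2+2\tau)\rfloor\}$. Then $\tau(k-1)\le d/2\le d-k$, so
$$
N^{-1/(d-k)}=\exp\Big(-\tau-\frac{\tau(k-1)}{d-k}\Big)\ge e^{-\tau-1},\qquad\frac kd\ge\frac1{4\min\{d,1+\tau\}}.
$$
Since $r_d(N)=e^{-\tau}/\min\{d,1+\tau\}$, we obtain the lower bound.

**Theorem 4.** *Consider a non-interactive protocol with public randomness. Suppose that its channels are $\epsilon$-LDP and put $\kappa=(e^\epsilon-1)^2$, or suppose that each channel has at most $\kappa$ outputs. Then, for some $P$, its excess risk over $B$ is at least $c\,r_d(\max\{1,n\kappa\})$.*

We now combine the two bounds. Let $\epsilon\le1$, $N=\max\{1,n\epsilon^2\}$ and $\tau=\log N/(d-1)$. Multiplying $N$ by a factor of at most $e^{2d}$ increases $\tau$ by at most $3$, and thus changes $r_d(N)$ by at most a constant factor. As $(e^\epsilon-1)^2\le4\epsilon^2$, Theorem 4 gives $\mathcal R\ge c\,r_d(N)$.

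For the reverse inequality, take $\alpha=2C\,r_d(N)$, with the constant $C$ of Theorem 3. If $\tau$ exceeds a universal constant, then $\alpha\le\alpha_0$ and $\log(1/\alpha)\ge(1+\tau)/2$. Thus $\alpha L\ge Ce^{-\tau}$, and Theorem 3 applies. For bounded $\tau$, the trivial bound $\mathcal R\le2$ suffices.

Finally, suppose that $\mathcal R\le\alpha\le\alpha_0$. Then $c\,r_d(N)\le\alpha$, which forces $N=n\epsilon^2>1$. If $\tau\ge\ell$, then $e^\tau\ge1/(\alpha L)$. Otherwise $\min\{d,1+\tau\}\le2L$, and so $e^\tau\ge c/(2\alpha L)$. This completes the proof of the main result.

**Theorem 5.** *There are universal constants $c,C,\alpha_0>0$ such that, for all $d\ge4$, $n\ge1$ and $0<\epsilon\le1$,*
$$
c\,r_d(N)\le\mathcal R(n,\epsilon,d)\le C\,r_d(N),\qquad N=\max\{1,n\epsilon^2\}.
$$
*Moreover, for $\alpha\le\alpha_0$ and $L=\min\{d,\log(1/\alpha)\}$,*
$$
\frac1{\epsilon^2}\Big(\frac c{\alpha L}\Big)^{d-1}\le n^*(\alpha,\epsilon,d)\le\frac1{\epsilon^2}\Big(\frac C{\alpha L}\Big)^{d-1}.
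$$

Applying Theorem 4 with $\kappa\le e^{2d}$, and the protocol with $\epsilon=1$, shows that much weaker constraints give the same rate.

**Corollary 1.** *The non-interactive minimax excess risk is within universal constant factors of $r_d(n)$ under $\epsilon$-LDP for every $1\le\epsilon\le d$. The same holds without privacy for every message length between $1$ and $d$ bits.*

### 4.3 Remark and Limitation

The messages do not depend on $\Theta$, so the curator may choose the constraint set after collecting them.

Theorem 5 determines the excess risk up to a constant factor. For the number of users, this means that the base of the exponential is known up to a constant factor. We do not identify that constant, and we do not treat $d\le3$.

The result is statistical. Although each user sends one bit, we make no claim about efficient computation or short public randomness. The hard losses depend on $k$ linear forms and have large curvature, so the lower bound does not conflict with better protocols for generalized linear or smooth losses.

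## 5 EXAMPLE: OTHER NORMS

In convex optimization, a suitable norm can greatly reduce the dependence on the dimension. We show that this cannot happen here. Let $X=(\mathbb R^d,\|\cdot\|)$ have unit ball $B_X$. Define $n_X^*$ in the same way as $n^*$, with $\Theta=B_X$ and with losses that are 1-Lipschitz for $\|\cdot\|$. We use a weak form of the quotient of subspace theorem.

**Theorem 6** (Milman, 1985; see Pisier, 1989, Chapter 8). *For $1/d\le\vartheta\le1/2$, there are a subspace $E\subset X$, an integer $m\ge(1-\vartheta)d$ and a linear map $T:E\to\mathbb R^m$ such that $|Tx|\le C\vartheta^{-2}\|x\|$ on $E$, and $T(B_X\cap E)$ contains the Euclidean unit ball $B^m$.*

Assume $d\ge\ell$. Take $\vartheta=1/\ell$, and let $M_0=C\ell^2\ge1$ be the resulting bound on the norm of $T$. The set $K=\{x\in B_X\cap E:Tx\in B^m\}$ is compact and convex, and $TK=B^m$. Given a Euclidean loss $f$ on $\mathbb R^m$, define
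$$
\tilde f(x)=\min_{x'\in K}\Big\{\frac{f(Tx')}{2M_0}+\|x-x'\|\Big\}.
$$
This function is convex and 1-Lipschitz on $X$. Since $f(T\cdot)/(2M_0)$ is $\frac12$-Lipschitz, it agrees with $\tilde f$ on $K$.

Let $\pi(x)$ be a measurably chosen nearest point of $K$ to $x$. For $x'\in K$ we have $\|x'-\pi(x)\|\le2\|x-x'\|$, and hence $\tilde f(x)\ge f(T\pi(x))/(2M_0)$. A protocol on $X$ with excess risk $\alpha$ and output $\hat x$ therefore gives a Euclidean protocol with excess risk $2M_0\alpha$ and output $T\pi(\hat x)$.

Theorem 5 now gives $n_X^*\ge\epsilon^{-2}(c/(\alpha\ell^3))^{m-1}$. For small $\alpha_0$, the base lies between $1$ and $e^\ell$. Since $m-1\ge d-2d/\ell$, replacing the exponent by $d$ costs a factor of at most $e^{2d}$.

For an upper bound, take an $(\alpha/2)$-net of $B_X$ with at most $(6/\alpha)^d$ points. Assign $\lceil Cd\ell/(\epsilon\alpha)^2\rceil$ users to each point, and let them report the bit flip of their loss there. By Hoeffding's inequality, the point with the smallest average has expected excess risk at most $\alpha$. The factor $d\ell/\alpha^2$ is at most $C^d$ because $d\ge\ell$. This proves the following.

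**Corollary 2.** *For $\alpha\le\alpha_0$, $\epsilon\le1$ and every normed space $X$ of dimension $d\ge\log(1/\alpha)$,*
$$
\frac1{\epsilon^2}\Big(\frac c{\alpha\log^3(1/\alpha)}\Big)^d\le n_X^*(\alpha,\epsilon)\le\frac1{\epsilon^2}\Big(\frac C\alpha\Big)^d.
$$

## 6 CONCLUSION

We determined the minimax excess risk of non-interactive locally private convex optimization, up to universal constants, for all $d\ge4$. In high dimension, each additional coordinate multiplies the required number of users by a factor of order $1/(\alpha\log(1/\alpha))$ on average. One-bit messages attain the optimal rate, and no choice of norm avoids the exponential cost.

## A SUMMARY OF NOTATION

**Section 2.** We have $\ell=\log(1/\alpha)$ and $L=\min\{d,\ell\}$. The density $p$ has its spectrum in $[-1,1]$.

**Section 3.** The scales are $\rho=\alpha^{1/3}$ and $t=\alpha L$. The tangent at $x$ is $T_x$, and its error is $e_x$. The set of approximate subgradients is $G_x$, with volume ratio $\Lambda_x$.

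**Section 4.** The dimension is split as $d=k+m$. The scale is $a$, the hidden location is $\zeta$, and the reference law is $\nu$. The constants $\delta,\eta,A,A_1$ are universal.

## B MATHEMATICAL NOTES

### B.1 For Section 3

#### Proof of Lemma 1

(a) Let $\bar f(y)$ be the average of $f$ over $B(y,4s')$, so that $\bar f\ge f$. Fix $x\in\mathcal N$ and $x'\in B(x,s/2)$. The function $g=f-T_{x'}$ is convex and nonnegative. Let $\mu$ be its maximum on $B(x,s')$.

The affine function $T_x-T_{x'}$ is at most $\mu$ on $B(x,s')$ and is nonnegative at $x$. By reflection through $x$, it is at least $-\mu$ on that ball. Thus $e_x(s')\le2\mu$.

For $y\in B(x,s')$, the value $g(y)$ is at most the average of $g$ over $B(y,2s')\subset B(x',4s')$. This is at most $2^d$ times the average over the larger ball. Therefore
$$
e_x(s')\le2^{d+1}(\bar f-f)(x').
$$
The balls $B(x,s/2)$ have disjoint interiors and lie in $2B$. Integrating over them gives
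$$
\sum_xe_x(s')\le2^{d+1}(4/s)^d\operatorname{avg}_{2B}(\bar f-f).
$$

Let $H(y)$ be the average of $f$ over $B(y,2)$. By the divergence theorem, $\nabla H(y)=\frac d2\mathbb E[f(y+2\xi)\xi]$ with $\xi$ uniform on the unit sphere. Hence $\nabla H$ is $(d/2)$-Lipschitz, and
$$
\operatorname{avg}_{2B}(\bar f-f)=\operatorname{avg}_{B(0,4s')}H-H(0)\le4d(s')^2.
$$
Using $e_x(s')\le2s'$ and $16d\cdot8^d\le32^d$ proves (a).

(b) We add a point to its subgradients, a device familiar from the approximation of convex bodies (Dudley, 1974). The sets $x+G_x+\rho B$ lie in $3B$. Suppose that those of $x$ and $x'$ meet. Then $|x-x'+v-v'|\le2\rho$ for some $v\in G_x$ and $v'\in G_{x'}$.

Adding the inequalities that define $G_x$ and $G_{x'}$ gives $\langle v-v',x-x'\rangle\ge-2\rho^2$. Thus
$$
|x-x'|^2-2\rho^2\le2\rho|x-x'|,
$$
and so $|x-x'|\le3\rho$. Each point of $3B$ is therefore covered at most $(1+6\rho/s)^d\le(7\rho/s)^d$ times. Summing volumes proves (b). ∎

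#### Proof of Lemma 2

Estimates of this type go back to Milman and Pisier (1987). We derive the form we need from Theorem 1.

Let $K=\frac12(G_x-G_x)+\rho B$. It is symmetric, and $\rho B\subset K\subset2B$. The Rogers–Shephard inequality, applied to $G_x+\rho B$, gives
$$
\operatorname{vol}(K)\le2^d\Lambda_x\rho^d\omega_d.\tag{8}
$$
Write $K=SK'$ as in Theorem 1. Let $s_1\ge\dots\ge s_d$ be the eigenvalues of $S$, and let $E$ be spanned by the first $k$ eigenvectors. The covariance of $S\Pi\Gamma$ is dominated by that of $s_k\Gamma$. Symmetry and Jensen's inequality give
$$
\mathbb Eh_{G_x}(\Pi\Gamma)\le\mathbb Eh_K(\Pi\Gamma)=\mathbb Eh_{K'}(S\Pi\Gamma)\le Cs_k\sqrt d\log(1/\rho).
$$

It remains to bound $s_k$. Let $\xi$ be uniform on the unit sphere of $E$, and let $\Gamma_E$ be the projection of $\Gamma$ onto $E$. We have $\mathbb E\|\Gamma_E\|_{K'}\le\sqrt d$ and $\mathbb E|\Gamma_E|\ge\sqrt{k/2}$. Thus $\mathbb E\|\xi\|_{K'}\le\sqrt{2d/k}$. Polar coordinates and Jensen's inequality yield
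$$
\operatorname{vol}_k(K'\cap E)=\omega_k\mathbb E\|\xi\|_{K'}^{-k}\ge\omega_k\Big(\frac k{2d}\Big)^{k/2}\ge2^{-d}\omega_k.
$$
Now $K\cap E=S(K'\cap E)$, and $K$ contains $\frac12(K\cap E)+\frac12(\rho B\cap E^\perp)$. Since $\omega_k\omega_{d-k}\ge\omega_d$,
$$
\operatorname{vol}(K)\ge4^{-d}s_k^k\rho^{d-k}\omega_d.
$$
Comparison with (8) gives $s_k\le\rho(8^d\Lambda_x)^{1/k}$. ∎

#### Proof of Lemma 3

*A smoothing kernel.* We use a Jackson-type kernel (cf. Newman and Shapiro, 1964). For $j\ge1$ and $R>0$, let $Y_{j,R}=(\sqrt j/R)OU$, where $U\sim p^{\otimes j}$ and $O$ is an independent Haar orthogonal matrix. This vector is rotation invariant. Its characteristic function vanishes for $|\xi|>R$, because some coordinate of $(\sqrt j/R)O^\top\xi$ then exceeds $1$ in absolute value.

Choose $A_0\ge1$ with $\mathbb EU_1^4\le A_0^4/4$. Jensen's inequality and Chebyshev's inequality, applied to $|U|^2/j$, give
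$$
\mathbb E|Y_{j,R}|\le\frac{A_0j}R,\qquad\Pr\Big(|Y_{j,R}|>\frac{sj}R\Big)\le\frac{(A_0/s)^4}j\quad(s\ge A_0).\tag{9}
$$

*Choice of the subspace.* Write $G=G_x$ and $\Lambda=\Lambda_x$, and put
$$
k=\min\Big\{d,\Big\lceil\frac{6\log(8^d\Lambda)}\ell\Big\rceil\Big\}.
$$
Then $k\ge d/L$. Take $E$ and $\Pi$ from Lemma 2. If $k<d$, then $(8^d\Lambda)^{1/k}\le\alpha^{-1/6}$. For small $\alpha_0$ this gives
$$
\mathbb Eh_G(\Pi\Gamma)\le C\sqrt d\,\alpha^{1/6}\ell\le\frac{\sqrt d}L\le\frac k{\sqrt d}.\tag{10}
$$
If $k=d$, the left side is zero, so the final bound still holds.

Set $\beta=32A_0$, $R=\beta k/\alpha$ and $c_0=1/(24\beta)$. Let $Y=Y'+\Pi Y''$, where $Y'$ is a copy of $Y_{k,R}$ in $E$ and $Y''$ is an independent copy of $Y_{d,R}$. The vector $Y$ is symmetric and has a density. Its characteristic function vanishes for $|\xi|>2R$. By rotation invariance, (9) and (10),
$$
\mathbb Eh_G(Y)\le\mathbb E|Y'|+\frac{\mathbb E|Y''|}{\mathbb E|\Gamma|}\,\mathbb Eh_G(\Pi\Gamma)\le\frac{3A_0k}R\le\frac\alpha2.\tag{11}
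$$
Also, $d/R\le t/\beta$. Markov's inequality for $Y'$ and (9) for $Y''$, each at level $t/4$, give
$$
\Pr(|Y|>t/2)\le\frac{4A_0}{\beta L}+\frac{(4A_0/\beta)^4}d\le\frac1{4L}.\tag{12}
$$

*Approximation.* Let $g_0=(f-T_x)\mathbf 1_{B(x,t)}$ and $g(\theta)=\mathbb Eg_0(\theta+Y)$. Note that $0\le g_0\le e_x(t)\le2t$. Fix $\theta\in B(x,r)$.

On the symmetric event $\mathcal E=\{|Y|\le t/2\}$, the point $\theta+Y$ lies in $B(x,t)$, so its subgradients belong to $G$. Hence, on $\mathcal E$,
$$
\langle v_\theta,Y\rangle\le f(\theta+Y)-f(\theta)\le h_G(Y).
$$
Linear functions of $Y$ integrate to zero on $\mathcal E$. Moreover, $\mathbb E[h_G(Y)\mathbf 1_{\mathcal E^c}]\ge0$, because $h_G(y)+h_G(-y)\ge0$. By (11), the contribution of $\mathcal E$ to $g(\theta)-g_0(\theta)$ lies in $[0,\alpha/2]$. By (12), the contribution of $\mathcal E^c$ is at most $2t/(4L)=\alpha/2$ in absolute value. Thus $|g(\theta)-g_0(\theta)|\le\alpha$.

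*Representation.* The function $g$ is continuous and integrable. Its Fourier transform $\hat g$ is supported in $B(0,2R)$, and $\|g\|_2^2\le e_x(t)^2\omega_dt^d$. Regard the complex space $L^2(d\xi/(2\pi)^d)$ as a real Hilbert space, and put
$$
w=\int e^{-r|\xi|}\frac{d\xi}{(2\pi)^d}=\frac{d!\,\omega_d}{(2\pi r)^d},\qquad
\phi(\theta)=w^{-1/2}e^{-i\langle\xi,\theta\rangle-r|\xi|/2},\qquad
u_x(f)=w^{1/2}\hat g\,e^{r|\xi|/2}.
$$
Then $\|\phi(\theta)\|=1$, and Fourier inversion gives $g(\theta)=\langle u_x(f),\phi(\theta)\rangle$. Stirling's formula gives $d!\,\omega_d^2\le C^d$, and $t/r\le2/c_0$. By Plancherel's theorem,
$$
\|u_x(f)\|^2\le we^{2rR}\|g\|_2^2\le C^de^{2rR}e_x(t)^2.
$$
Finally,
$$
2rR\le\frac{Lk}{12}\le\frac L{12}+\frac L{2\ell}\log(8^d\Lambda),
$$
so $e^{2rR}\le4^d\Lambda^{L/(2\ell)}$. ∎

#### Proof of Lemma 4

This is a noisy version of the standard bound for Gibbs sampling from a convex function (Kalai and Vempala, 2006; Bassily et al., 2014).

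Subtract the same constant from $F$ and $\hat F$ so that $\min_\Theta F=F(\theta^*)=0$. Let $I(\lambda)=\int_\Theta e^{-F/\lambda}$. The map $\theta\mapsto(\theta+\theta^*)/2$ sends $\Theta$ into itself and at least halves $F$. Therefore $I(2\lambda)\le2^dI(\lambda)$.

Conditionally on $\hat F$, Jensen's inequality gives
$$
\frac{\mathbb E[F(\hat\theta)\mid\hat F]}{2\lambda}\le\log\int_\Theta e^{F/(2\lambda)-\hat F/\lambda}-\log\int_\Theta e^{-\hat F/\lambda}.
$$
By Jensen's inequality and (4), the expectation of the first logarithm is at most
$$
\log I(2\lambda)+\frac{3\alpha}\lambda+\frac{\sigma^2}{2\lambda^2}.
$$
For the second logarithm, apply Jensen's inequality under the density $e^{-F/\lambda}/I(\lambda)$. Since $\mathbb EW=0$, its expectation is at least $\log I(\lambda)-3\alpha/\lambda$. Thus
$$
\mathbb EF(\hat\theta)\le2\lambda d\log2+12\alpha+\frac{\sigma^2}\lambda\le12\alpha+3\sigma\sqrt d.\qquad∎
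$$

### B.2 For Section 4

#### Proof of Lemma 5

We use the Gilbert–Varshamov argument. Identify $\{\pm1\}^k$ with $\mathbb F_2^k$. Draw a uniformly random basis $w_1,\dots,w_k$, and let $w_1^*,\dots,w_k^*$ be its dual basis. With $j=\lceil k/2\rceil$, put
$$
\mathcal C_0=\operatorname{span}(w_1,\dots,w_{j-1}),\qquad\mathcal C_1=w_j+\mathcal C_0.
$$
A character has different means on these two sets exactly when it belongs to
$$
\mathcal D=w_j^*+\operatorname{span}(w_{j+1}^*,\dots,w_k^*).
$$
We need all elements of $\mathcal C_1$ and $\mathcal D$ to have weight at least $\delta k$. They are nonzero, which settles the case $k\le20$.

For $k>20$, each of the two sets has at most $2^{k/2}$ elements, and each element is uniform among nonzero vectors. At most $2^{0.29k}$ vectors have weight below $k/20$. The failure probability is therefore at most $2\cdot2^{0.79k}/(2^k-1)<1$. ∎

#### Proof of Lemma 6

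Choose a universal $A_2>0$ with $\mathbb E|\chi(U_1+A_2)|\le\eta$. Take $a_0$ so small that $a_0A_2\le1/2$ and $a_0\mathbb E|U_1|\le1/2$. Let $\mathbf 1$ be the all-ones vector, and let $\Sigma\subset B$ be the segment of points
$$
\theta(w)=(\zeta_1-w\mathbf 1/\sqrt k,\ \zeta_2),\qquad0\le w\le w_1:=A_2a.
$$

*The two risks have different slopes on $\Sigma$.* Before reduction modulo $2A$, each coordinate of $y$ in (6) has mean absolute value at most $\frac12+\frac14+\frac14=1$. The reduction therefore changes it with probability at most $1/A=\eta$. If it does not, the $j$th argument $x_j(w)$ of $g_b$ at $\theta(w)$ equals $U_j+w/a$. Also, $\mathbb E\|V\|_{\rm op}\le(\sqrt k+\sqrt m)/\sqrt d\le2$, so $\Pr(\|V\|_{\rm op}>A)\le2\eta$.

The law of $(V,y)$ does not depend on $s$. The terms involving $q$ thus cancel between the two risks, and it suffices to study
$$
\mu_s(w)=\mathbb E_{P_{\zeta,s}}\Big[\mathbf 1[\|V\|_{\rm op}\le A]\max_{v'\in\mathcal C_0}\sum_jb_jv_j'\chi(x_j(w))\Big].
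$$
At $w=0$, replacing each $\chi(x_j(0))$ by $\operatorname{sq}(U_j)$ changes $\mu_s$ by at most $3\eta k$. The maximum then becomes $\max_{v'}\sum_jv_jv_j'$. This equals $k$ for $s=0$, and by Lemma 5(a) it is at most $k-2\delta k$ for $s=1$. Hence
$$
\mu_0(0)-\mu_1(0)\ge2\delta(1-2\eta)k-6\eta k\ge(2\delta-7\eta)k.
$$
At the other endpoint, $|\mu_s(w_1)|\le2\eta k$. Thus $\mu_1-\mu_0$ increases by at least $(2\delta-11\eta)k=\delta k$ between the endpoints.

Let $H_s$ be the risk under $\frac12(P_{\zeta,s}+\nu)$. It is convex and 1-Lipschitz. By (5), the average slope of $H_1-H_0$ along $\Sigma$ is at least $c_1=\delta/(4AA_1A_2)$.

*A linear term separates the minimizers.* Divide $[0,w_1]$ into $J_0=\lceil4/c_1\rceil$ equal intervals. Let $\sigma_{s,i}\in[-1,1]$ be the average slope of $H_s(\theta(w))$ on interval $i$. Then
$$
\sum_{i=1}^{J_0-1}(\sigma_{1,i}-\sigma_{0,i+1})\ge c_1J_0-2\ge c_1J_0/2.
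$$
Choose $i$ with $\sigma_{1,i}-\sigma_{0,i+1}\ge c_1/2$. Let $\beta\in[-1,1]$ be the midpoint of these two slopes, and let $w_0$ be the common endpoint of intervals $i$ and $i+1$.

The convex function $H_1(\theta(w))-\beta w$ has average slope at least $c_1/4$ on interval $i$. For every $w\ge w_0$, it therefore exceeds its minimum over $[0,w_1]$ by at least $c_1w_1/(4J_0)$. Similarly, $H_0(\theta(w))-\beta w$ has average slope at most $-c_1/4$ on interval $i+1$, so it exceeds its minimum by the same amount for every $w\le w_0$.

*A penalty confines the problem to $\Sigma$.* Put $w(\theta)=\langle\zeta_1-\theta_1,\mathbf 1\rangle/\sqrt k$ and
$$
f_\zeta(\theta)=\tfrac13\big(2\operatorname{dist}(\theta,\Sigma)-\beta w(\theta)\big).
$$
This loss is convex and 1-Lipschitz. Up to an additive constant, the risk under $\bar P_{\zeta,s}$ is
$$
\tfrac14\big(H_s(\theta)-\beta w(\theta)+2\operatorname{dist}(\theta,\Sigma)\big).
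$$
Since $H_s-\beta w$ is 2-Lipschitz, projecting a point onto $\Sigma$ cannot increase this risk. Let $\Omega_1$ consist of the points whose projection $\theta(w)$ has $w\ge w_0$, and let $\Omega_0=B\setminus\Omega_1$. On $\Omega_s$, the excess risk is at least $c_1A_2a/(16J_0)$. ∎

#### Proof of Lemma 7

Expand $\psi(V,y,b)=\sum_I\psi_I(V,y)b^I$, and extend each $\psi_I$ periodically in $y$. Put $z=\sqrt k\zeta_1$ and
$$
K_I(z,\zeta_2)=\mathbb E\Big[\psi_I\big(V,\ aU+z-\sqrt kV\zeta_2\big)\prod_{j\in I}\operatorname{sq}(U_j)\Big].
$$
By (6), $\Delta_\zeta(\psi)=\sum_I(\mathbb E_{\mathcal C_0}v^I-\mathbb E_{\mathcal C_1}v^I)K_I$. Lemma 5(b) and the Cauchy–Schwarz inequality give
$$
\Delta_\zeta(\psi)^2\le4\cdot2^k\sum_{|I|\ge\delta k}K_I(z,\zeta_2)^2.\tag{13}
$$

Fix $I$ with $|I|\ge\delta k$. As a function of $z$ on the torus $[-A,A)^k$, $K_I$ has Fourier coefficients
$$
\mu_I(a\xi)\ \mathbb E_V\Big[\hat\psi_I(V,\xi)\,e^{-i\langle\sqrt kV^\top\xi,\ \zeta_2\rangle}\Big],\qquad\xi\in\frac\pi A\mathbb Z^k,
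$$
where $\mu_I(\xi')=\mathbb E[e^{i\langle\xi',U\rangle}\prod_{j\in I}\operatorname{sq}(U_j)]$ and $|\mu_I|\le1$.

The Fourier series of $\operatorname{sq}$ contains only the frequencies $\pm2,\pm6,\dots$. Its Fejér means converge boundedly almost everywhere, so the Fourier transform of $p\cdot\operatorname{sq}$ vanishes on $[-1,1]$. Hence $\mu_I(a\xi)\ne0$ requires $|a\xi_j|>1$ for every $j\in I$. In particular,
$$
|\xi|^2\ge\delta k/a^2.\tag{14}
$$

For such $\xi$, the vector $X=\sqrt kV^\top\xi\in\mathbb R^m$ has independent $\mathcal N(0,k|\xi|^2/d)$ coordinates. Let $\varphi$ be its density, and put $g(x)=\mathbb E[\hat\psi_I(V,\xi)\mid X=x]$. By Plancherel's theorem, Jensen's inequality and (14),
$$
\begin{aligned}
\int_{\mathbb R^m}\Big|\mathbb E_V\big[\hat\psi_I(V,\xi)e^{-i\langle X,\zeta_2\rangle}\big]\Big|^2d\zeta_2
&=(2\pi)^m\int|g|^2\varphi^2\\
&\le(2\pi)^m\|\varphi\|_\infty\,\mathbb E_V|\hat\psi_I(V,\xi)|^2\\
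&\le\Big(\frac{2\pi da^2}{\delta k^2}\Big)^{m/2}\mathbb E_V|\hat\psi_I(V,\xi)|^2.
\end{aligned}
$$

The law of $z$ has density at most $(4A)^k$ with respect to the uniform law on the torus. The Lebesgue density of $\zeta_2$ is at most $(2\sqrt m)^m$. Summing over $\xi$ by Parseval's identity gives
$$
\mathbb E_\zeta K_I^2\le(4A)^k\Big(\frac{8\pi md\,a^2}{\delta k^2}\Big)^{m/2}\mathbb E_\nu\psi_I^2.
$$
Substitute this into (13). Since $\sum_{I\ne\emptyset}\mathbb E_\nu\psi_I^2\le\operatorname{Var}_\nu(\psi)$ and $k\le m\le d$, the lemma follows. ∎
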